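# Optimal smoothing of the quantile function that never increases the mean integrated squared error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanke and Bosq (2021) proved that, for positive $C^1$ densities on a compact interval, joining the midpoints of the sample quantile function lowers its mean integrated squared error (MISE) by an amount of order $n^{-2}$. Kernel estimators gain more, but they need a bandwidth and can lose heavily when the distribution is not smooth. We construct a single estimator, with no parameter to select, whose MISE is at most that of the sample quantile function for every $n$ and every distribution with finite variance. On each Sobolev class of integer order $\beta\ge2$, its worst-case gain is of order $n^{-2\beta/(2\beta-1)}$ and is asymptotically the largest possible, constant included. In dimension $d\ge3$, under squared Wasserstein loss, we obtain estimators that are never worse than the empirical measure and attain the minimax rate for Hölder densities bounded away from zero on the unit cube. The smoothing step is used only beyond a large sample size, which depends on $d$ alone and which we do not compute.

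## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. real random variables with distribution function $F$, finite variance $\sigma^2$ and order statistics $X_1^*\le\dots\le X_n^*$. The usual estimator of the quantile function $Q=F^{-1}$ is $Q_n(t)=X^*_{\lceil nt\rceil}$. We measure the merit of another estimator $\hat Q_n$ by its *gain*
$$G_n(\hat Q_n,Q)=\mathbb E\|Q_n-Q\|^2-\mathbb E\|\hat Q_n-Q\|^2,$$
where $\|\cdot\|$ is the norm of $L^2(0,1)$. For a positive $C^1$ density $f$ on $[0,1]$, Blanke and Bosq (2021) showed that the polygonal estimator of Hazen (1914) has gain equivalent to $(4n^2)^{-1}\int 1/f$. They weigh its freedom from smoothing parameters against the larger gain, of order $n^{-4/3}$, of a well-tuned kernel estimator. That larger gain also carries a risk. For a two-point distribution, a bandwidth of order $n^{-1/3}$ gives a MISE of order $n^{-1/3}$, against $n^{-1/2}$ for $Q_n$.

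How much of the benefit of smoothing is available to a statistician who tunes nothing and refuses to lose under any distribution? We prove that, asymptotically and in the minimax sense, all of it is. One estimator has nonnegative gain for all $n$ and all $F$ with finite variance, and attains the exact optimal gain on every Sobolev class of integer order $\beta\ge2$. Under the assumptions of Blanke and Bosq, its gain divided by $n^{-4/3}$ tends to infinity.

The corresponding statement for the distribution function is false. The empirical distribution function is admissible for the loss $\int(\hat F-F)^2dW$, with $W$ a finite measure (Cohen and Kuo, 1985), so an estimator that gains at one distribution must lose at another. In particular, a preliminary test of smoothness cannot suffice in general, because its errors have a cost.

Asymptotic gains from smoothing quantiles of a smooth distribution were obtained by Azzalini (1981), Falk (1984), Sheather and Marron (1990) and, in regression, Fernandes et al. (2021). For distribution functions, Golubev and Levit (1996) found second-order minimax constants of the type introduced by Pinsker (1980), and Efromovich (2001) studied adaptation. Our constant is of the same type, and our smoothing step is a blockwise version of the rule of James and Stein (1961), as in Cavalier and Tsybakov (2001).

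The integrated squared error of a quantile function is a squared Wasserstein distance (see Bobkov and Ledoux, 2019), so the question makes sense in $\mathbb R^d$. There the empirical measure is close to optimal in several senses (Singh and Póczos, 2018; Boedihardjo, 2025), but smooth densities can be estimated faster (Niles-Weed and Berthet, 2022). We know of no earlier estimator, in any dimension, that combines the optimal benefit of smoothness with a finite-sample risk comparison valid for all distributions.

Section 2 defines the estimator, gives its first properties, and states the main result, Theorem 2.5, followed by its counterpart for $d\ge3$. Section 3 discusses limitations and open questions. The longer proofs are in the appendix.

## 2. The safeguarded quantile estimator

For a law $\mu$ on $\mathbb R^d$ with finite second moment, let $\sigma^2=\mathbb E|X_1-\mathbb EX_1|^2$, let $\mu_n$ be the empirical measure, and set
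$$G_n(\hat\mu_n,\mu)=\mathbb EW_2^2(\mu_n,\mu)-\mathbb EW_2^2(\hat\mu_n,\mu),$$
where $W_2$ is the quadratic Wasserstein distance. For $d=1$ this is the gain defined above.

Throughout, $\ell=\log n$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly over the distributions under consideration. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The constants $c,C>0$ may change from line to line and have the same uniformity.

### 2.1. Definition

The estimator has two parts. A slight contraction of the sample earns a small gain under every distribution. A smoothing step is then applied only when the data certify that it helps. The first part pays for the rare errors of the second.

The midrange of three points is the average of their minimum and maximum, taken coordinate by coordinate. Let $Z_n$ be the average of the midranges of all $\binom n3$ triples of observations. Let $\mu_n^\circ$ be the empirical measure of the points
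$$X_i-\frac{X_i-Z_n}{100\,n},\qquad i=1,\dots,n,$$
and, for $d=1$, let $Q_n^\circ$ be its quantile function.

For the smoothing step, take $d=1$ and $n$ large, and put
$$\delta=\ell n^{-1/2},\qquad \varepsilon=\ell^3n^{-3/4},\qquad I=[1/\ell,\,1-1/\ell].$$
Fix a $C^\infty$ function $\chi_0$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set $\chi(t)=\chi_0(\ell t)\chi_0(\ell(1-t))$.

Let $m_0=1$ and $m_{j+1}=\lceil(1+1/\ell)m_j\rceil$. For $m_j\le\sqrt n$, let $P_j$ be the orthogonal projection on the span of the functions $e^{2\pi ikt}$ with $m_j\le|k|<m_{j+1}$. For a bounded deterministic function $g$ on $I$ and a Brownian bridge $B$, let $T_j(g)$ and $\Lambda_j(g)$ be the trace and the largest eigenvalue of the covariance operator of $n^{-1/2}P_j(\chi gB)$.

**Definition 2.1.** *Set*
$$\rho=Q_n(1-1/\ell)-Q_n(1/\ell),\qquad \hat q(t)=\frac{Q_n(t+\delta)-Q_n(t)}{\delta},$$
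$$\hat T_j=T_j(\hat q),\qquad \hat\Lambda_j=\Lambda_j(\hat q),\qquad Y_j=P_j\big[\chi\,(Q_n^\circ-Q_n(1/2))\big].$$

*1) Let $A$ be the event that $\rho>0$, that $|Z_n-Q_n(1/2)|\le\ell\rho$, and that*
$$\hat q(t)\le\ell\rho,\qquad |Q_n(t+h)-Q_n(t)-h\hat q(t)|\le\varepsilon\rho\qquad(t\in I,\ |h|\le3\delta).\tag{1}$$

*2) Block $j$ is* eligible *if $A$ holds and $\ell\hat\Lambda_j^{1/2}+\varepsilon\rho\le\ell^{-2}\hat T_j^{1/2}$. It is* active *if it is eligible and $\hat T_j/2\le\|Y_j\|^2\le\ell^2\hat T_j$.*

*3) Let $\bar Q_n$ be the increasing rearrangement of $Q_n^\circ-\chi D$, where*
$$D=\sum_{j\text{ active}}\frac{\hat T_j}{\|Y_j\|^2}\,Y_j .$$

*4) The estimator $\tilde Q_n$ equals $Q_n$ for $n<30$, $Q_n^\circ$ for $30\le n<n_0$, and $\bar Q_n$ for $n\ge n_0$. Here $n_0$ is an absolute constant, fixed in the proof of Theorem 2.5.*

The estimator is nondecreasing and is equivariant under increasing affine maps of the data.

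### 2.2. First properties

We begin with the gain earned by the contraction.

**Proposition 2.2.** *For all $d\ge1$, all $n\ge30$ and every $\mu$ with finite second moment,*
$$G_n(\mu_n^\circ,\mu)\ge\frac{\sigma^2}{5000\,n^2}.$$

*Proof.* Assume $\mathbb EX_1=0$. Put $\tau=1/(100n)$ and $R=\mathbb EW_2^2(\mu_n,\mu)$, and let $\bar X$ be the sample mean. Moving $x$ to $x-\tau(x-Z_n)$ turns an optimal coupling of $\mu_n$ and $\mu$ into a coupling of $\mu_n^\circ$ and $\mu$. Expanding its cost with $2x\cdot(x-y)=|x-y|^2+|x|^2-|y|^2$ gives
$$G_n(\mu_n^\circ,\mu)\ge\tau\big(R-2\,\mathbb E\,Z_n\cdot\bar X\big)-\tau^2\,\mathbb E\int|x-Z_n|^2d\mu_n(x).$$
For three real numbers, midrange minus mean is half of mean minus median. Jensen's inequality therefore gives $\mathbb E|Z_n-\bar X|^2\le\sigma^2/2$, and the last expectation above is at most $2\sigma^2$. It suffices to prove
$$R-2\,\mathbb E\,Z_n\cdot\bar X\ge\frac{\sigma^2}{25n}.\tag{2}$$
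Since $W_2^2$ is at least the sum of the squared distances between the coordinate marginals, we may take $d=1$.

Let $(e_j)$ be the orthonormal Legendre polynomials on $[0,1]$. Put $a=\langle Q,e_1\rangle$ and $b=(\sigma^2-a^2)^{1/2}$. Let $p_k$ be the density of the $k$th uniform order statistic. The self-adjoint operator $g\mapsto n^{-1}\sum_k\langle g,p_k\rangle p_k$ maps $t^j$ to $\lambda_jt^j$ plus terms of lower degree, where $\lambda_j=\prod_{i=1}^j\frac{n-i}{n+i}$. Hence the $e_j$ are its eigenfunctions, with nonincreasing eigenvalues $\lambda_j$ (Derriennic, 1981). It follows that
$$R\ge\frac1n\sum_k\operatorname{Var}X_k^*=\sum_{j\ge1}(1-\lambda_j)\langle Q,e_j\rangle^2\ge\frac{2a^2}{n+1}+\frac{6n\,b^2}{(n+1)(n+2)}.$$

Next, let $H(t)=\int_t^1Q$ and write $X_i=Q(U_i)$ with $U_i$ uniform. The median of $U_1,U_2,U_3$ has density $6t(1-t)$. Given that it equals $t$, the other two observations have means $-H(t)/t$ and $H(t)/(1-t)$. The midrange of three numbers is half of their sum minus half of their median. Using $\int(2t-1)QH=\int H^2$, we obtain
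$$n\,\mathbb E\,Z_n\bar X=\tfrac32\sigma^2-3\mathcal N(Q),\qquad \mathcal N(Q)=\int_0^1t(1-t)Q^2+\int_0^1H^2.$$
The quadratic form $\mathcal N$ is nonnegative. For centred $g$, its bilinear form satisfies
$$\mathcal N(e_1,g)=\sqrt3\,\Big\langle\tfrac38(2t-1)-\tfrac7{24}(2t-1)^3,\ g\Big\rangle=\Big\langle\tfrac15e_1-\tfrac{\sqrt{21}}{60}e_3,\ g\Big\rangle.$$
Thus $\mathcal N(Q)\ge a^2/5-\sqrt{21}\,|a|b/30$, and
$$\frac n2\big(R-2\,\mathbb E Z_n\bar X\big)\ge\Big(\frac n{n+1}-\frac9{10}\Big)a^2+\Big(\frac{3n^2}{(n+1)(n+2)}-\frac32\Big)b^2-\frac{\sqrt{21}}{10}|a|b .$$
For $n\ge30$ the two brackets exceed $0.067$ and $1.22$. Also $\frac{\sqrt{21}}{10}|a|b\le0.045\,a^2+\frac76b^2$. The right side is therefore at least $\sigma^2/50$, which proves (2). □

This margin absorbs any moderate modification that is only rarely harmful.

**Lemma 2.3.** *Let $S$ be the third largest of the numbers $|X_i-\mathbb EX_1|$. Suppose that, for all large $n$ and uniformly over all $\mu$ with finite second moment,*

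*(a) $W_2(\hat\mu_n,\mu_n^\circ)\le nS$ almost surely;*

*(b) $W_2(\hat\mu_n,\mu)\le W_2(\mu_n^\circ,\mu)$ w.o.p.*

*Then there is an $n_0$, not depending on $\mu$, such that $G_n(\hat\mu_n,\mu)\ge10^{-4}\sigma^2n^{-2}$ for $n\ge n_0$.*

*Proof.* Chebyshev's inequality gives $\mathbb P(S>t\sigma)\le n^3t^{-6}$, so $\mathbb ES^4\le3n^2\sigma^4$. Let $p_n$ be the supremum over $\mu$ of the probability that the inequality in (b) fails. On that event, the loss of $\hat\mu_n$ exceeds that of $\mu_n^\circ$ by at most $n^2S^2+2nS\,W_2(\mu_n^\circ,\mu)$.

We have $\mathbb EW_2^2(\mu_n^\circ,\mu)\le\mathbb EW_2^2(\mu_n,\mu)\le2\sigma^2$. By Hölder's inequality, the expected excess is at most $Cn^3p_n^{1/4}\sigma^2$. Since $p_n$ is negligible, this is eventually at most half the bound of Proposition 2.2. □

The next result describes the smoothing step for an arbitrary distribution. Write $\theta=\chi\,(Q-Q_n(1/2))$ and $\theta_j=P_j\theta$.

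**Proposition 2.4.** *Uniformly over all $F$ with finite variance, w.o.p.,*
$$\|Q_n^\circ-Q\|^2-\|\bar Q_n-Q\|^2\ge\Big(1-\frac C\ell\Big)\sum_j\frac{\hat T_j^2}{\hat T_j+\|\theta_j\|^2},$$
*where the sum runs over the eligible blocks with $\|\theta_j\|^2\le\ell\hat T_j$.*

No sample can certify that $F$ has a density. The proof, given in the appendix, shows that (1) certifies something weaker but sufficient: on $I$, the error $Q_n-Q$ is close to a Gaussian process whose covariance can be read from the data.

### 2.3. Mean integrated squared error

Put $J(Q)=\|Q'\|^2$. For a positive density on an interval, this is the functional $\int1/f$ of Blanke and Bosq. For an integer $\beta\ge2$ and $L>0$, let $\mathcal Q(\beta,L)$ be the set of nonconstant quantile functions $Q\in H^\beta(0,1)$ with $\|Q^{(\beta)}\|^2\le L\,J(Q)$. Define
$$\gamma(\beta,L)=\frac{\beta}{\pi(\beta-1)}\left(\frac{\beta}{\pi(\beta-1)(2\beta-1)L}\right)^{1/(2\beta-1)}.$$

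**Theorem 2.5.** *1) For every $n\ge1$ and every $F$ with finite variance,*
$$\mathbb E\|\tilde Q_n-Q\|^2\le\mathbb E\|Q_n-Q\|^2 .$$
*For $n\ge30$, the difference is at least $10^{-4}\sigma^2n^{-2}$.*

*2) For every integer $\beta\ge2$ and every $L>0$,*
$$\lim_{n\to\infty}n^{\frac{2\beta}{2\beta-1}}\inf_{Q\in\mathcal Q(\beta,L)}\frac{G_n(\tilde Q_n,Q)}{J(Q)}=\gamma(\beta,L).$$

*3) For any estimators $\hat Q_n$, which may depend on $\beta$ and $L$ and need not satisfy 1),*
$$\limsup_{n\to\infty}n^{\frac{2\beta}{2\beta-1}}\inf_{Q\in\mathcal Q(\beta,L)}\frac{G_n(\hat Q_n,Q)}{J(Q)}\le\gamma(\beta,L).$$

*Proof of 1).* Increasing rearrangement does not increase the $L^2$ distance to a nondecreasing function. Hence
$$\|\bar Q_n-Q_n^\circ\|^2\le\|D\|^2\le2\sum_{j\text{ active}}\hat T_j\le\ell^2\rho^2/n.$$
For large $n$ we have $\rho\le X^*_{n-2}-X_3^*\le2S$. So $\bar Q_n$ satisfies condition (a) of Lemma 2.3, and Proposition 2.4 gives condition (b). Take for $n_0$ the constant of that lemma. Proposition 2.2 covers $30\le n<n_0$. □

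Parts 2) and 3) are proved in the appendix, together with the following statement for a fixed distribution.

**Corollary 2.6.** *If $Q\in H^\beta(0,1)$ is nonconstant and $\beta\ge2$ is an integer, then $n^{2\beta/(2\beta-1)}G_n(\tilde Q_n,Q)\to\infty$. In particular, $n^{4/3}G_n(\tilde Q_n,Q)\to\infty$ for every positive $C^1$ density on $[0,1]$.*

### 2.4. Higher dimensions

For $d\ge3$, smoothing changes the rate of convergence itself, and it can again be made safe. Let $K=[0,1]^d$, and let $\mathcal D_M$ be the set of laws on $K$ with a density between $1/M$ and $M$.

**Theorem 2.7.** *Let $d\ge3$. For large $n$, let $\hat\nu$ be any estimator, with values in the laws on $K$, computed from the first $n-\lfloor n/\ell\rfloor$ observations. There are estimators $\tilde\mu_n$ with the following properties.*

*1) For every $n\ge1$ and every law $\mu$ on $\mathbb R^d$ with finite second moment,*
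$$\mathbb EW_2^2(\tilde\mu_n,\mu)\le\mathbb EW_2^2(\mu_n,\mu).$$

*2) For every $M\ge1$ there is a constant $C=C(d,M)$ such that, for $n\ge C$ and $\mu\in\mathcal D_M$,*
$$\mathbb EW_2^2(\tilde\mu_n,\mu)\le C\,\mathbb EW_2^2(\hat\nu,\mu)+C(\log n)^2/n .$$

For example, consider the densities in $\mathcal D_M$ that lie in a Hölder ball of order $s>0$. The wavelet estimator of Niles-Weed and Berthet (2022) has risk $O(n^{-2(s+1)/(2s+d)})$ on this class, which is the minimax rate (see also Manole et al., 2024). With this choice of $\hat\nu$, the estimator $\tilde\mu_n$ attains the same rate and is never worse than $\mu_n$. The risk of $\mu_n$ on this class is of order $n^{-2/d}$.

## 3. Discussion

Under integrated squared error, the requirement of never losing to the sample quantile function costs nothing in the leading term of the minimax gain over the classes $\mathcal Q(\beta,L)$. The functional $\int1/f$, which governs the gain of Hazen's estimator, also governs the optimal gain.

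The results describe what is possible, and the estimator is not offered for routine use. The threshold $n_0$ produced by the proofs is very large, and below it the estimator barely differs from $Q_n$. A version calibrated for moderate samples would need a larger margin than that of Proposition 2.2 and sharper tests. The comparison also concerns the integrated error only, and says nothing about a fixed level $t$.

Theorem 2.7 leaves out $d=2$. Proposition 2.2 and Lemma 2.3 hold there, but the risk of $\mu_n$ on $\mathcal D_M$ is of order $(\log n)/n$, which is too small for our test. It would also be of interest to obtain part 2) of that theorem for an unknown support, and to treat $W_p$ for $p\ne2$.

## References

L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 173, 2019.

A. Azzalini. A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika*, 68, 1981.

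D. Blanke and D. Bosq. Piecewise linear continuous estimators of the quantile function. In *Advances in Contemporary Statistics and Econometrics*. Springer, 2021.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261, 2019.

M. T. Boedihardjo. Optimality of empirical measures as quantizers. arXiv:2508.02615, 2025.

L. Cavalier and A. B. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 10, 2001.

M. P. Cohen and L. Kuo. The admissibility of the empirical distribution function. *Ann. Statist.*, 13, 1985.

M. Csörgő and P. Révész. Strong approximations of the quantile process. *Ann. Statist.*, 6, 1978.

N. Deo and T. Randrianarisoa. On adaptive confidence sets for the Wasserstein distances. *Bernoulli*, 29, 2023.

M.-M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory*, 31, 1981.

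S. Efromovich. Second order efficient estimating a smooth distribution function and its applications. *Methodol. Comput. Appl. Probab.*, 3, 2001.

M. Falk. Relative deficiency of kernel type estimators of quantiles. *Ann. Statist.*, 12, 1984.

M. Fernandes, E. Guerre, and E. Horta. Smoothing quantile regressions. *J. Bus. Econom. Statist.*, 39, 2021.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

G. K. Golubev and B. Y. Levit. On the second order minimax estimation of distribution functions. *Math. Methods Statist.*, 5, 1996.

A. Hazen. Storage to be provided in impounding reservoirs for municipal water supply. *Trans. Amer. Soc. Civil Eng.*, 77, 1914.

W. James and C. Stein. Estimation with quadratic loss. In *Proc. Fourth Berkeley Symp.*, volume 1, 1961.

M. Ledoux. *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

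G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 86, 2006.

T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 52, 2024.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 50, 2022.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.

S. J. Sheather and J. S. Marron. Kernel quantile estimators. *J. Amer. Statist. Assoc.*, 85, 1990.

S. Singh and B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855, 2018.

## Appendix

Throughout the appendix, $n$ is large.

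### Proof of Proposition 2.4

Write $X_i=Q(U_i)$ with $U_i$ uniform, so that $Q_n=Q\circ V_n$, where $V_n$ is the uniform sample quantile function. Put $\Delta(t)=V_n(t)-t$ and $\eta=\varepsilon/\ell$. By Csörgő and Révész (1978), on a suitable probability space there is a Brownian bridge $B$ such that
$$\mathbb P\big(\|\Delta-n^{-1/2}B\|_\infty>(C\ell+z)/n\big)\le Ce^{-cz},\qquad 0\le z\le\ell^2 .$$
Together with the Gaussian bounds for the supremum and the increments of $B$, this shows that the following event $\Omega$ holds w.o.p.:
$$\|B\|_\infty\le\ell,\qquad \|\Delta\|_\infty\le\delta,\qquad \|\Delta-n^{-1/2}B\|_\infty\le\frac{\ell^2}n,\qquad \sup_{|s-t|\le3\delta}|\Delta(s)-\Delta(t)|\le\eta .$$

*Step 1: linearization.* Work on $A\cap\Omega$. Let $t\in I$, $|u|\le\delta$ and $h_\pm=u-\Delta(t)\pm\eta$. Then $|h_\pm|\le3\delta$ and $V_n(t+h_-)\le t+u\le V_n(t+h_+)$. Since $Q$ is nondecreasing,
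$$Q_n(t+h_-)\le Q(t+u)\le Q_n(t+h_+).$$
By (1),
$$\big|Q(t+u)-Q_n(t)-(u-\Delta(t))\,\hat q(t)\big|\le2\varepsilon\rho .$$
Let $q_\delta(t)=(Q(t+\delta)-Q(t))/\delta$, which is deterministic and bounded on $I$. Take $u=0$ and $u=\delta$, and note that $|Q_n^\circ-Q_n|\le\varepsilon\rho$ on $I$. This gives, on $I$,
$$|\hat q-q_\delta|\le4\varepsilon\rho/\delta,\qquad \big|Q_n^\circ-Q-n^{-1/2}q_\delta B\big|\le C\varepsilon\rho.\tag{3}$$

*Step 2: the noise in a block.* Let $\xi_j=n^{-1/2}P_j(\chi q_\delta B)$, $T_j=T_j(q_\delta)$ and $\Lambda_j=\Lambda_j(q_\delta)$. The vector $\xi_j$ is centred Gaussian, and $\theta_j$ lies in the deterministic space spanned by $P_j\chi$ and $P_j(\chi Q)$. Apply Gaussian concentration to $\xi_j$ and to its projection on that space. Then w.o.p., for all $j$,
$$\big|\|\xi_j\|-T_j^{1/2}\big|\le\ell\Lambda_j^{1/2},\qquad |\langle\xi_j,\theta_j\rangle|\le\ell\Lambda_j^{1/2}\|\theta_j\|.\tag{4}$$
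No conditioning on $A$ is involved here.

The maps $g\mapsto T_j(g)^{1/2}$ and $g\mapsto\Lambda_j(g)^{1/2}$ are seminorms bounded by $n^{-1/2}\|g\|_\infty$. By (3), replacing $q_\delta$ by $\hat q$ changes each of them by at most $4\varepsilon\rho/\ell$.

Put $E_j=Y_j-\theta_j=P_j[\chi(Q_n^\circ-Q)]$. By (3), $\|E_j-\xi_j\|\le C\varepsilon\rho$. Hence, on $\Omega$ and (4), every eligible block satisfies
$$\|E_j\|=\hat T_j^{1/2}\big(1+O(\ell^{-2})\big),\qquad |\langle E_j,\theta_j\rangle|\le C\ell^{-2}\hat T_j^{1/2}\|\theta_j\|,$$
and therefore
$$\|Y_j\|^2=\big(\hat T_j+\|\theta_j\|^2\big)\big(1+O(\ell^{-2})\big).$$
So an eligible block with $\|\theta_j\|^2\le\ell\hat T_j$ is active. Every active block has $\|\theta_j\|\le2\ell\hat T_j^{1/2}$, which gives $\langle E_j,Y_j\rangle=\hat T_j(1+O(1/\ell))$.

*Step 3: the change in loss.* Rearrangement does not increase the loss, and $0\le\chi\le1$. Thus
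$$\|Q_n^\circ-Q\|^2-\|\bar Q_n-Q\|^2\ge2\langle\chi(Q_n^\circ-Q),D\rangle-\|D\|^2=\sum_{j\text{ active}}\frac{\hat T_j\big(2\langle E_j,Y_j\rangle-\hat T_j\big)}{\|Y_j\|^2}.$$
By Step 2, each term equals $(1+O(1/\ell))\,\hat T_j^2/(\hat T_j+\|\theta_j\|^2)$, which is positive. This proves the claim on $A$. Outside $A$, both sides of the claim vanish. □

### The gain of $\tilde Q_n$ for smooth distributions

We prove that the lower limit in Theorem 2.5, 2) is at least $\gamma(\beta,L)$. Part 3) then gives the equality. Define the frequency $w$ by
$$w^{2\beta-1}=\frac{\pi(\beta-1)(2\beta-1)Ln}{\beta},\qquad\text{so that}\qquad \gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta-1}}=\frac{\beta}{\pi(\beta-1)\,nw}.\tag{5}$$
Note that $w\le Cn^{1/3}$.

By equivariance, assume $J(Q)=1$ and $Q(0)=0$. Then $\|Q\|_{H^\beta}\le C$. The derivative $q=Q'$ satisfies $0\le q\le C$, $|q(s)-q(t)|\le C|s-t|^{1/2}$ and $\int q\ge c$.

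On $\Omega$ we therefore have $c\le\rho\le C$ and
$$Q_n(t+h)-Q_n(t)=hq(t)+O(\eta)\qquad(t\in I,\ |h|\le3\delta).$$
Hence $\hat q=q+O(\eta/\delta)$. Since $\eta=o(\varepsilon)$ and the observations are bounded, $A$ holds. Moreover, $\hat T_j^{1/2}$ and $\hat\Lambda_j^{1/2}$ differ from $T_j(q)^{1/2}$ and $\Lambda_j(q)^{1/2}$ by $O(\eta)$.

Fix $\kappa>1$, and consider only the blocks with $w/\kappa\le2\pi m_j\le\kappa w$. Put $\varphi=\chi q$, so that $\|\varphi\|\to1$ and $\|\varphi'\|\le C\ell$. Write $B(t)=\mathsf b(t)-t\,\mathsf b(1)$ with $\mathsf b$ a Brownian motion. Integration by parts gives the $k$th Fourier coefficient of $\varphi B$ as
$$\frac1{2\pi ik}\int\varphi\,e^{-2\pi ikt}\,d\mathsf b+\frac1{2\pi ik}\int\big(\varphi'B-\varphi\,\mathsf b(1)\big)e^{-2\pi ikt}\,dt .$$
Let $\Sigma_j=\sum_{m_j\le|k|<m_{j+1}}(2\pi k)^{-2}$, which is of order $1/(\ell w)$. Within block $j$, the first terms have a covariance with trace $\|\varphi\|^2\Sigma_j$ and largest eigenvalue at most $C/w^2$. By Bessel's inequality, the second terms have total mean square at most $C\ell^2/w^2$. It follows that
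$$\hat T_j=(1+o(1))\,\Sigma_j/n,\qquad \hat\Lambda_j\le C\ell^2/(nw^2)+C\eta^2 .$$
All these blocks are therefore eligible.

Put $c_j=\min\{1,(2\pi m_j/w)^\beta\}\ge\kappa^{-\beta}$. We have
$$\frac{\hat T_j^2}{\hat T_j+\|\theta_j\|^2}\ge(2c_j-c_j^2)\hat T_j-c_j^2\|\theta_j\|^2,$$
and the right side is negative when $\|\theta_j\|^2>\ell\hat T_j$. So the sum in Proposition 2.4 is at least the sum of these right sides over all the blocks considered. By Riemann approximation,
$$\sum_j(2c_j-c_j^2)\hat T_j=\frac{1+o(1)}{\pi nw}\int_{1/\kappa}^{\kappa}\frac{1-(1-s^\beta)_+^2}{s^2}\,ds .$$
As $\kappa\to\infty$, the integral tends to $2\beta^2/((\beta-1)(2\beta-1))$.

Let $\Pi$ be the projection on the frequencies $2\pi|k|\ge w/\kappa$. The function $\theta$ vanishes near $0$ and $1$. By Leibniz's rule, $\theta^{(\beta)}=\chi Q^{(\beta)}+r$ with $\|r'\|\le C\ell^{\beta+1}$, so $\|\Pi r\|=o(1)$. Consequently
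$$\sum_jc_j^2\|\theta_j\|^2\le w^{-2\beta}\big(\|\Pi(\chi Q^{(\beta)})\|+o(1)\big)^2\le(L+o(1))\,w^{-2\beta}.\tag{6}$$
By (5), $Lw^{-2\beta}=\beta/(\pi(\beta-1)(2\beta-1)nw)$.

All losses are bounded, so the exceptional events contribute negligibly to the expectation. Also $G_n(Q_n^\circ,Q)\ge0$. Letting $n\to\infty$ and then $\kappa\to\infty$ gives
$$\liminf_n\ nw\inf_{Q\in\mathcal Q(\beta,L)}\frac{G_n(\tilde Q_n,Q)}{J(Q)}\ge\frac{2\beta^2-\beta}{\pi(\beta-1)(2\beta-1)}=\frac{\beta}{\pi(\beta-1)},$$
which is the required bound by (5).

For a fixed $Q\in H^\beta$, we have $\chi Q^{(\beta)}\to Q^{(\beta)}$ in $L^2$, so $\|\Pi(\chi Q^{(\beta)})\|\to0$. Then (6) holds whichever $L>0$ is used to define $w$. Since $\gamma(\beta,L)\to\infty$ as $L\to0$, Corollary 2.6 follows. □

### Proof of Theorem 2.5, 3)

We use a prior of Pinsker type and a van Trees argument with weights depending on the parameter, in the manner of Gill and Levit (1995).

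*Step 1: the prior.* Keep $w$ from (5), fix $\kappa\ge1$, and put
$$V(s)=\min\{(s^{-\beta}-1)_+,\ \kappa s^{-3/2}\},\qquad \omega_k=\pi k,$$
$$\phi_k(x)=\sqrt2\cos\omega_kx,\qquad \psi_k(x)=\sqrt2\sin\omega_kx .$$
For $k\ge1$ with $\omega_k\le w-1$, let $z_k$ be independent $N(0,v_k)$ variables with $v_k=V(\omega_k/w)/n$. Set $f=1+\sum z_k\phi_k$ on $[0,1]$.

On the box $\{|z_k|\le2\ell\sqrt{v_k}\text{ for all }k\}$ we have $\|f-1\|_\infty\le C\ell w/\sqrt n\to0$, so $f$ is a density. Let $F$ and $Q$ be its distribution and quantile functions. Write $\mathbf E$ for integration over this box against the Gaussian law, and over a sample from $f$.

The supremum of a trigonometric polynomial of degree $O(w)$ is controlled by its values on a grid of $O(w)$ points. Gaussian tail bounds thus give, w.o.p.,
$$\|f-1\|_\infty^2\le C\ell^2w^{3/2}/n=o(1/w),\qquad \|f^{(i)}\|_\infty\le C\ell\,w^{i+1-\beta}\quad(1\le i\le\beta-1).\tag{7}$$
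The function $Q^{(\beta)}\circ F$ equals $-f^{(\beta-1)}/f^{\beta+1}$ plus products of derivatives of $f$ of orders $1$ to $\beta-2$, divided by powers of $f$. These products tend to $0$ uniformly by (7).

The mean of $\|f^{(\beta-1)}\|^2=\sum\omega_k^{2\beta-2}z_k^2$ tends to
$$\frac{w^{2\beta-1}}{\pi n}\int_0^1s^{2\beta-2}V(s)\,ds<\frac{w^{2\beta-1}}{\pi n}\int_0^1s^{2\beta-2}(s^{-\beta}-1)\,ds=L,$$
and $\max_k\omega_k^{2\beta-2}v_k=O(1/w)$. By Gaussian concentration, $\|Q^{(\beta)}\|^2\le L$ w.o.p. Since $J(Q)\ge1$, we get $Q\in\mathcal Q(\beta,L)$ w.o.p.

*Step 2: the risk of $Q_n$.* Under (7), $|Q_n-Q-Q'\Delta|\le C\ell\Delta^2$. Also $\mathbb E\Delta(t)^2=t(1-t)/n+O(n^{-2})$ and $\mathbb E\Delta(t)^4=O(n^{-2})$. Hence
$$\mathbb E\|Q_n-Q\|^2=\frac1n\int_0^1\frac{F(1-F)}f+O(\ell n^{-3/2}).$$
Expand the integral at $f=1$. The linear term has mean zero, because the prior and the box are symmetric. The remainder is $O(\|f-1\|_\infty^2)$. By (7),
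$$\mathbf E\|Q_n-Q\|^2=\frac1{6n}+o\Big(\frac1{nw}\Big).\tag{8}$$

*Step 3: the risk of any estimator.* Truncating $\hat Q_n$ to $[0,1]$ can only lower its loss here, so assume that it takes values in $[0,1]$. Fix $t$ and put $x=Q(t)$. Differentiating $F(Q(t))=t$ gives
$$g_k:=\frac{\partial Q(t)}{\partial z_k}=-\frac{\psi_k(x)}{\omega_kf(x)},\qquad \frac{\partial g_k}{\partial z_l}=-\frac{\phi_k(x)g_l+\phi_l(x)g_k+f'(x)g_kg_l}{f(x)} .$$
Under (7), it follows that $\sum_{k,l}(\partial_lg_k)^2\le Cw$.

Let $\zeta(z)\in[0,1]$ be smooth, supported in the box, equal to $1$ on the box of half the size, and with gradient bounded by a power of $n$. Put $\alpha_k=nv_k/(1+nv_k)$ and $a_k=\zeta\alpha_kg_k/n$. Let $p$ be the joint density of $z$ and the sample, and let $\Xi=p^{-1}\operatorname{div}_z(ap)$. Integration by parts gives $\mathbf E[(\hat Q_n(t)-Q(t))\,\Xi]=\mathbf E\,a\cdot g$, so
$$\mathbf E(\hat Q_n(t)-Q(t))^2\ge2\,\mathbf E\,a\cdot g-\mathbf E\,\Xi^2 .$$
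The score of the sample is centred given $z$. Gaussian integration by parts then gives
$$\mathbf E\,\Xi^2=\mathbf E\Big[n\int\frac{(\sum_ka_k\phi_k)^2}f+\sum_k\frac{a_k^2}{v_k}+\sum_{k,l}\partial_ka_l\,\partial_la_k\Big].$$
On the box, all these terms are bounded by powers of $n$. So the set where $\zeta\ne1$ or (7) fails contributes negligibly, and the last sum contributes $O(w/n^2)$.

Now integrate in $t$, using $dt=f(x)\,dx$. With $\mathcal K(x,y)=\sum_k\alpha_k\psi_k(x)\phi_k(y)/\omega_k$, we obtain
$$\mathbf E\|\hat Q_n-Q\|^2\ge\frac1n\,\mathbf E\Big[\sum_k\frac{\alpha_k+\alpha_k^2}{\omega_k^2}\int\frac{\psi_k^2}f-\iint\frac{\mathcal K(x,y)^2}{f(x)f(y)}\,dx\,dy\Big]-O\Big(\frac w{n^2}\Big).$$
At $f=1$ the bracket equals $\sum\alpha_k/\omega_k^2$. Since $\iint\mathcal K^2\le\sum_{k\ge1}\omega_k^{-2}=1/6$, the expansion used in Step 2 shows that its mean is $\sum\alpha_k/\omega_k^2+o(1/w)$.

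Set $\alpha_k=0$ for the remaining indices. Subtracting from (8) gives
$$\mathbf E\,G_n(\hat Q_n,Q)\le\frac1n\sum_{k\ge1}\frac{1-\alpha_k}{\omega_k^2}+o\Big(\frac1{nw}\Big)=\frac{1+o(1)}{\pi nw}\int_0^\infty\frac{ds}{s^2(1+V(s))}.$$
The gains are bounded, $Q\in\mathcal Q(\beta,L)$ w.o.p., and $J(Q)\ge1$. The same upper bound therefore holds for the infimum of $G_n/J$ over $\mathcal Q(\beta,L)$. As $\kappa\to\infty$, the integral tends to $\frac1{\beta-1}+1=\frac\beta{\beta-1}$, and (5) concludes the proof. □

### Proof of Theorem 2.7

We test the accuracy of $\hat\nu$ through a negative Sobolev norm. Deo and Randrianarisoa (2023) use risk estimation of this kind to build confidence sets. The regularization by the heat semigroup follows Ambrosio et al. (2019).

*Step 1: a Hilbertian distance.* Let $\phi_k$, $k\in\mathbb N^d$, be the orthonormal cosine basis of $L^2(K)$, and let $p_t$ be the Neumann heat kernel. For $0<h<1/2$, put
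$$\Phi(x)=\Big(\frac{e^{-\pi^2|k|^2h^2}\phi_k(x)}{\pi|k|}\Big)_{k\ne0},\qquad N(\mu,\nu)=\Big\|\int\Phi\,d(\mu-\nu)\Big\|,$$
where the norm is that of square-summable sequences. The kernel
$$\Gamma(x,y)=\langle\Phi(x),\Phi(y)\rangle=\int_{2h^2}^\infty(p_t(x,y)-1)\,dt$$
satisfies $-C\le\Gamma\le Ch^{2-d}$.

We use two known comparisons for laws on $K$. If $\nu$ has density at least $1/M$, then $W_2(\mu,\nu)\le2\sqrt M\|\mu-\nu\|_{\dot H^{-1}}$ (Peyre, 2018). If both densities are at most $M$, then $\|\mu-\nu\|_{\dot H^{-1}}\le\sqrt M\,W_2(\mu,\nu)$ (Loeper, 2006).

The heat flow run for time $h^2$ moves a law by at most $\sqrt{2d}\,h$ in $W_2$, and it preserves $\mathcal D_M$. The quantity $N$ is the $\dot H^{-1}$ distance after this flow. Hence, for $\nu\in\mathcal D_M$ and any law $\mu$ on $K$,
$$W_2(\mu,\nu)\le Ch+2\sqrt M\,N(\mu,\nu),\qquad\text{and}\qquad N(\mu,\nu)\le\sqrt M\,W_2(\mu,\nu)\ \text{ if }\mu\in\mathcal D_M.\tag{9}$$

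*Step 2: estimating this distance.* Take $h=n^{-1/d}/\ell$. For each integer $M\le\ell$, choose measurably a point $\nu_M$ of the compact set $\mathcal D_M$ that is nearest to $\hat\nu$ in $W_2$. Split the last $\lfloor n/\ell\rfloor$ observations into $\lceil\ell^2\rceil$ batches of a common size $b\asymp n/\ell^3$, discarding any remainder. In each batch, form the U-statistic with kernel
$$\Big\langle\Phi(x)-\int\Phi\,d\nu_M,\ \Phi(y)-\int\Phi\,d\nu_M\Big\rangle .$$
Let $\hat U_M$ be the median of these statistics.

Let $\mu$ be any law on $K$, condition on the observations defining $\hat\nu$, and write $N=N(\mu,\nu_M)$. We have $\|\int\Phi\,d\nu_M\|\le\ell$ and $|\Gamma|\le\Gamma+2C$. So the covariance operator $\Sigma$ of $\Phi(X)$, for $X\sim\mu$, satisfies
$$\|\Sigma\|_{HS}^2\le\iint\Gamma^2\,d\mu\,d\mu\le Ch^{2-d}(\ell+N)^2 .$$
Since $h^{-1-d/2}/n=n^{1/d-1/2}\ell^{1+d/2}$ and $d\ge3$, this gives $\|\Sigma\|_{HS}/b=o(h^2+N^2)$ uniformly.

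Each U-statistic has mean $N^2$ and variance at most
$$\frac{4N^2\|\Sigma\|_{HS}}b+\frac{2\|\Sigma\|_{HS}^2}{b(b-1)}=o\big((h^2+N^2)^2\big).$$
Apply Chebyshev's inequality within batches and Hoeffding's inequality across them. Then w.o.p., for all $M\le\ell$,
$$|\hat U_M-N(\mu,\nu_M)^2|\le\tfrac12\big(h^2+N(\mu,\nu_M)^2\big).\tag{10}$$

*Step 3: the estimator.* Put $r_M=\frac14(Mn)^{-1/d}$. A law with at most $n$ atoms is at distance at least $r_M$ from $\mathcal D_M$. Indeed, $n$ balls of radius $\frac12(2Mn)^{-1/d}$ carry at most half the mass of any member of $\mathcal D_M$.

We *accept* $\hat\nu$ if all the following hold:

- all observations lie in $K$;
- at least three have first coordinate below $1/3$, and at least three have first coordinate above $2/3$;
- for some integer $M\le\ell$, both $W_2(\hat\nu,\nu_M)\le r_M/10$ and $\hat U_M\le r_M^2/(2000M)$.

Let $u=\ell^2/n$. On acceptance, set
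$$\hat\mu_n=(1-2^du)\,\hat\nu+u\sum_{v\text{ vertex of }K}\delta_v .$$
Otherwise set $\hat\mu_n=\mu_n^\circ$. The masses at the vertices guard against distant mass of $\mu$ that the sample has missed.

*Step 4: proof of 1).* On acceptance, $S\ge1/6$ and both $\hat\mu_n$ and $\mu_n^\circ$ are carried by $K$. So condition (a) of Lemma 2.3 holds.

If $\mu(K^c)>u$, acceptance has probability at most $e^{-\ell^2}$. Assume therefore that $\mu(K^c)\le u$, and let $\mu_K=\mu(\cdot\mid K)$. Given that all observations lie in $K$, they are i.i.d. with law $\mu_K$, so (10) applies to $\mu_K$.

We have $h^2=o(r_M^2/M)$ uniformly in $M\le\ell$. On acceptance and (10), inequality (9) thus gives $W_2(\mu_K,\nu_M)\le r_M/10$. Hence
$$W_2(\hat\nu,\mu_K)\le r_M/5,\qquad W_2(\mu_n^\circ,\mu_K)\ge9r_M/10.\tag{11}$$

Let $O_\mu=\int\operatorname{dist}(y,K)^2d\mu(y)$. In an optimal coupling of $\mu_n^\circ$ and $\mu$, the part ending outside $K$ costs at least $O_\mu$. Redirecting that part to $\mu(K^c)\mu_K$ costs at most $du$ and produces a coupling with $\mu_K$. Therefore
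$$W_2^2(\mu_n^\circ,\mu)\ge O_\mu+W_2^2(\mu_n^\circ,\mu_K)-du .$$

To couple $\hat\mu_n$ with $\mu$, send $(1-2^du)\hat\nu$ optimally to $(1-2^du)\mu_K$. Supply each $y\notin K$ from a nearest vertex $v$, for which $|y-v|^2\le\operatorname{dist}(y,K)^2+d$. Each vertex has enough mass for this. Move the remaining mass inside $K$. This gives
$$W_2^2(\hat\mu_n,\mu)\le O_\mu+W_2^2(\hat\nu,\mu_K)+Cu .$$

Since $u=o(r_M^2)$, these two bounds and (11) prove condition (b). Let $n_0(d)$ be given by Lemma 2.3; none of the estimates depends on the choice of $\hat\nu$. Setting $\tilde\mu_n=\hat\mu_n$ for $n\ge n_0(d)$ and $\tilde\mu_n=\mu_n$ otherwise proves 1).

*Step 5: proof of 2).* Let $\mu\in\mathcal D_M$, where we may take $M$ to be an integer. Constants now depend on $d$ and $M$.

Inequality (9), applied with $h=n^{-1/d}$, gives $\mathbb EW_2(\mu_n,\mu)\le Cn^{-1/d}$. The law $\mu$ is a bounded perturbation of the uniform law, so it satisfies a logarithmic Sobolev inequality, and its products have dimension-free Gaussian concentration (see Ledoux, 2001). The quantity $W_2(\mu_n,\mu)$ is an $n^{-1/2}$-Lipschitz function of the sample, and $W_2(\mu_n^\circ,\mu_n)\le C/n$. Hence $W_2(\mu_n^\circ,\mu)\le Cn^{-1/d}$ w.o.p.

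By the choice of $\nu_M$ and by (9),
$$W_2(\hat\nu,\nu_M)\le W_2(\hat\nu,\mu),\qquad N(\mu,\nu_M)\le2\sqrt M\,W_2(\hat\nu,\mu).$$
Fix a small $c>0$. Outside an event of negligible probability there are two cases.

- If $W_2(\hat\nu,\mu)\le cn^{-1/d}$, then $\hat\nu$ is accepted, by (10). Convexity of $W_2^2$ gives $W_2^2(\tilde\mu_n,\mu)\le W_2^2(\hat\nu,\mu)+Cu$.
- If $W_2(\hat\nu,\mu)>cn^{-1/d}$, then Step 4 gives $W_2(\tilde\mu_n,\mu)\le W_2(\mu_n^\circ,\mu)\le(C/c)\,W_2(\hat\nu,\mu)$.

The loss is bounded by $d$, so taking expectations proves 2). □
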